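\documentclass[preprint]{elsarticle}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Winding numbers and the limits of symbol based two-grid analysis\\ for saddle point problems with Toeplitz blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bolten, Donatelli, Ferrari and Furci gave conditions on the symbols under which Notay's two-grid method converges for saddle point systems with circulant blocks. We study when these conditions also give a spectral radius $\rho_n$ bounded away from $1$ for nonsingular systems with banded Toeplitz blocks, using one suitably damped Jacobi step.

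For scalar symbols in one variable and linear interpolation of the pressure, the answer is complete. The conditions carry over exactly when the $(2,2)$ block is nonzero or the winding number $\nu\in\frac12\Z$ of the off-diagonal symbol satisfies $|\nu|\le\frac12$. Otherwise $1-\rho_n$ has order $n^{-2}$ if $|\nu|=1$ and is exponentially small if $|\nu|\ge\frac32$. In any dimension, the conditions carry over if the $(2,2)$ symbol is positive definite outside a finite set. For a zero $(2,2)$ block, a scalar pressure and a prolongation with a banded left inverse, an ideal membership condition characterizes when keeping a boundary layer on the coarse grid gives convergence regardless of the boundary equations. Finally, in two dimensions and for matrix symbols of unrestricted size, whether the circulant result carries over is undecidable.
\end{abstract}
\end{frontmatter}

\section{Introduction}

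Discretizations of incompressible flow, mixed elasticity and constrained minimization lead to linear systems with matrix
\begin{equation}\label{eq:saddle}
\mathcal A=\begin{bmatrix}A&B^H\\ B&-C\end{bmatrix},\qquad A>0,\quad C\ge0;
\end{equation}
see \cite{BGL}. As for the Stokes equations, we call the two groups of unknowns velocity and pressure. Notay \cite{N16} showed that, after a block triangular transformation, such systems can be treated by a two-grid method (TGM) with pointwise Jacobi smoothing and separate prolongations for the two groups.

For circulant blocks, Bolten, Donatelli, Ferrari and Furci \cite{BDFF} turned Notay's hypotheses into conditions on the generating symbols. Block symbols and Stokes applications are considered in \cite{DBFF}. Circulant matrices describe periodic problems, whereas boundary value problems give Toeplitz blocks. For these, \cite{BDFF} outlines an extension in which $A$, $BB^H$ and $C$ belong to the $\tau$ algebra, suggests that optimality persists for Toeplitz blocks, and confirms this in an experiment. Multilevel structures with rectangular $B$ are left as future work.

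For positive definite systems, the passage from matrix algebras to Toeplitz matrices is well established \cite{ADS,FS,S02}. Brandt \cite{Br} showed that, for properly posed elliptic problems, additional work near the boundary restores the rate predicted by Fourier analysis. The block $B$, however, is not Hermitian. The conditioning of such Toeplitz matrices is governed by winding numbers \cite{BG,BS,RT}; see \cite{BBFGS} for recent results in the block case. The conditions in \cite{BDFF} involve only the modulus of the symbol of $B$, so they cannot detect its winding. Condition number estimates do not settle the matter either, since the blocks are ill-conditioned even when the TGM works well.

We prove the following results, all under the circulant symbol conditions.
\begin{enumerate}
\item If the symbol of $C$ is positive definite outside a finite set, the Toeplitz TGM is optimal. This holds in any dimension, with matrix symbols and rectangular $B$ (Theorem \ref{thm:stab}).
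\item In the scalar one-dimensional setting of \cite{BDFF} with $C=0$, convergence is governed by the winding number $\nu$ of the symbol of $B$ (Theorem \ref{thm:wind}). With the linear interpolation used there, the TGM is optimal if and only if $|\nu|\le\frac12$ (Corollary \ref{cor:lin}). The incompressible limit of the example in \cite{BDFF} lies exactly on this threshold. For $|\nu|\ge\frac32$ the method stalls exponentially, even if a small fixed fraction of the grid next to the boundary is left uncoarsened.
\item Let $C=0$, let the pressure be scalar, and let its prolongation have a banded left inverse. In any dimension, an uncoarsened layer of bounded width gives convergence regardless of the boundary equations exactly when the mirror point condition holds as an ideal membership (Theorem \ref{thm:ideal}).
\item For matrix symbols in two variables, no algorithm can decide whether the circulant result carries over (Theorem \ref{thm:undec}). The symbol based approach therefore has no computable necessary and sufficient form for general two-level block Toeplitz systems.
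\end{enumerate}
Like the convergence theorems of \cite{BDFF,N16}, these results concern the two-grid spectral radius. We make no claim about V- or W-cycles.

Section \ref{sec:not} fixes the notation and the hypotheses. Section \ref{sec:tgm} reduces the convergence rate to one approximation constant. Section \ref{sec:toep} proves the first two results and gives examples, and Section \ref{sec:multi} proves the other two. Section \ref{sec:concl} lists open questions. The boundary estimates needed in Section \ref{sec:toep} are in the appendix.

\section{Notation and definitions}\label{sec:not}

Let $n\ge3$ be odd and $\Omega_n=\{1,\dots,n\}^d$. Vectors on $\Omega_n$ are extended by zero to $\Z^d$. We write $\|\cdot\|$ and $\dist$ for the Euclidean norm and distance, $\|v\|_X^2=v^HXv$, and $D_X$ for the diagonal part of $X$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are independent of $n$. Let $\partial(x)$ be the distance from $x\in\Omega_n$ to $\Z^d\setminus\Omega_n$. The \emph{layer of width $w$} is $\{x\in\Omega_n:\partial(x)\le w\}$; it is empty for $w=0$.

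A \emph{symbol} is a Laurent polynomial $f(z)=\sum_jf[j]z^j$ with scalar or matrix coefficients, regarded as a function on the unit torus $\T^d$. Put
\[
(L(f)v)(x)=\sum_jf[j]\,v(x-j),\qquad f^*(z)=\sum_jf[j]^Hz^{-j}.
\]
The Toeplitz matrix $T_n(f)$ is the compression of $L(f)$ to $\Omega_n$. For $\eps\in\{\pm1\}^d$ let $f_\eps(z)=f(\eps_1z_1,\dots,\eps_dz_d)$ and $(J_\eps v)(x)=\eps^xv(x)$. Then $L(f)J_\eps=J_\eps L(f_\eps)$. Vectors of ones are denoted by $\one$.

\begin{Definition}
A sequence is \emph{coarse} if it is supported on $2\Z^d$. For a scalar symbol $p$, acting componentwise, the coarse space $\V_n(p,w)$ is spanned by the vectors $T_n(p)u$, with $u$ coarse and supported in $\Omega_n$, and by all vectors supported in the layer of width $w$.
\end{Definition}

The choice $w=0$ gives the Toeplitz prolongation of \cite{BDFF}. Throughout,
\[
A=T_n(a),\qquad B=T_n(b),\qquad C=T_n(c),\qquad S=C+BA^{-1}B^H,
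\]
where $a$, $b$, $c$ have sizes $s\times s$, $t\times s$, $t\times t$. The velocity and pressure coarse spaces are $\V_n(p_A,0)$ and $\V_n(p,w)$. We always assume the following on $\T^d$.
\begin{itemize}
\item[(H1)] $a\ge0$, $c\ge0$, $a$ is positive definite outside a finite set, and $b^*b\lesssim a$.
\item[(H2)] $\sum_\eps|(p_A)_\eps|^2>0$ and $\sum_\eps|p_\eps|^2>0$.
\item[(H3)] $|(p_A)_\eps|^2I\lesssim a$ and $|p_\eps|^2I\lesssim c+bb^*$ for all $\eps\ne\one$.
\end{itemize}
If $d=s=t=1$ and $a,b$ vanish at the same single point of $\T$, these are the symbol conditions of \cite[Theorem 2]{BDFF}. Where stated, we also assume:
\begin{itemize}
\item[(H4)] The polynomials $p_\eps$ have no common zero in $(\C\setminus\{0\})^d$.
\end{itemize}
This holds for $p=\prod_i\big((1+z_i)^2/(2z_i)\big)^r$, $r\ge1$. The case $r=1$ is (multi)linear interpolation.

We call $n$ \emph{regular} if $S>0$, that is, if $\mathcal A$ is nonsingular. Convergence statements refer to regular $n$.

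\section{Two-grid methods}\label{sec:tgm}

\subsection{Approximation property for Toeplitz matrices}

By (H2), the function $\tilde p=2^dp^*/\sum_\eps p_\eps p_\eps^*$ has exponentially decaying Fourier coefficients. It satisfies
\begin{equation}\label{eq:bez}
\textstyle\sum_\eps\tilde p_\eps p_\eps=2^d .
\end{equation}
Under (H4) we choose a Laurent polynomial $\tilde p$ instead. The Nullstellensatz gives $\sum_\eps h^{(\eps)}p_\eps=1$, and then $\tilde p=\sum_\eps(h^{(\eps)})_\eps$ satisfies \eqref{eq:bez}. In both cases let $Q=2^{-d}\sum_\eps J_\eps L(\tilde p)$. Thus $Qv$ is the restriction of $L(\tilde p)v$ to $2\Z^d$.

\begin{Lemma}\label{lem:id}
With $M_\eps=2^{-d}\big(L(\tilde p_\eps)-J_\eps L(\tilde p)\big)$,
\begin{equation}\label{eq:fact}
I-L(p)Q=\sum_{\eps\ne\one}M_\eps L(p_\eps).
\end{equation}
If $u$ is coarse, then $QL(p)u=u$ and
\begin{equation}\label{eq:ann}
\big(L(p_\eps)L(p)u\big)(x)=0\qquad\text{whenever }\eps^x=-1 .
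\end{equation}
These identities hold on $\ell^2$. Under (H4) all the operators are banded, and the identities hold for arbitrary sequences.
\end{Lemma}
\begin{proof}
Subtracting $L(p)Q=2^{-d}\sum_\eps J_\eps L(\tilde pp_\eps)$ from $I=2^{-d}\sum_\eps L(\tilde p_\eps p_\eps)$ gives \eqref{eq:fact}. A coarse $u$ satisfies $J_\eps u=u$, so \eqref{eq:bez} gives $QL(p)u=u$. Since $(pp_\eps)_\eps=pp_\eps$, the sequence $L(pp_\eps)u$ is fixed by $J_\eps$. This is \eqref{eq:ann}.
\end{proof}

The second estimate below is a version of the classical approximation property \cite{FS,S02}. We include a proof in the generality needed here.

\begin{Lemma}\label{lem:ap}
Let $f\ge0$ be a matrix symbol that is positive definite outside a finite subset of $\T^d$. For fixed $0<\delta<1$,
\begin{equation}\label{eq:trace}
\sum_{x\in\Omega_n}\delta^{\partial(x)}|v(x)|^2\lesssim v^HT_n(f)v .
\end{equation}
If $p$ satisfies (H2) and $|p_\eps|^2I\lesssim f$ for $\eps\ne\one$, then $\dist(v,\V_n(p,0))^2\lesssim v^HT_n(f)v$.
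\end{Lemma}
\begin{proof}
By the \L ojasiewicz inequality, $\det f$ is bounded below by a multiple of a power of the distance to its zero set. Hence $f\gtrsim|g(z_1)|^2I$, where $g(z_1)=\prod_\zeta(1-z_1/\zeta_1)^N$, the product runs over these zeros, and $N$ is large. The Taylor coefficients of $1/g$ grow at most polynomially, and $v$ vanishes for $x_1\le0$. So, for some $M$,
\[
\|v(x_1,\cdot)\|^2\lesssim x_1^M\|L(g)v\|^2\lesssim x_1^M\,v^HT_n(f)v .
\]
Multiplying by $\delta^{x_1}$, summing, and repeating for the other faces proves \eqref{eq:trace}.

By \eqref{eq:fact}, $\|v-L(p)Qv\|^2\lesssim v^HT_n(f)v$. The kernel of $Q$ decays exponentially. By Young's inequality, the squared norm of $Qv$ outside $\Omega_n$ is therefore bounded by a multiple of the left side of \eqref{eq:trace}, for some $\delta<1$. Restricting $Qv$ to $\Omega_n$ gives the required coarse vector.
\end{proof}

\subsection{TGM for the saddle point problem}

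Fix $0<\alpha<2/\sup_n\lambda_{\max}(D_A^{-1}A)$. The transformation of \cite{N16} is
\[
\hat{\mathcal A}=
\begin{bmatrix}I&0\\ \alpha BD_A^{-1}&-I\end{bmatrix}\mathcal A
\begin{bmatrix}I&-\alpha D_A^{-1}B^H\\0&I\end{bmatrix}
=\begin{bmatrix}A&\hat B^H\\-\hat B&\hat C\end{bmatrix},
\]
where
\[
\hat B=B(I-\alpha D_A^{-1}A),\qquad \hat C=C+BNB^H,\qquad N=2\alpha D_A^{-1}-\alpha^2D_A^{-1}AD_A^{-1}\asymp I .
\]
One has $\hat C+\hat BA^{-1}\hat B^H=S$, and $\hat C>0$ if and only if $S>0$. Let $D=\diag(D_A,D_{\hat C})$, and let the two diagonal blocks of $\mathcal P$ be bases of the coarse spaces. We study
\[
\rho_n=\rho\Big((I-\omega D^{-1}\hat{\mathcal A})\big(I-\mathcal P(\mathcal P^H\hat{\mathcal A}\mathcal P)^{-1}\mathcal P^H\hat{\mathcal A}\big)\Big).
\]
The TGM is \emph{optimal} if $\sup_n\rho_n<1$.

Choose bases $V_A,V_S$ of the orthogonal complements of the coarse spaces, with $V_A^HD_A^{-1}V_A=I$ and $V_S^HD_{\hat C}^{-1}V_S=I$. Put
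\[
\kappa_A=\|V_A^HA^{-1}V_A\|,\quad \kappa_S=\|V_S^HS^{-1}V_S\|,\quad
\gamma_n=\max\Big\{\frac1{\alpha(2-\alpha\lambda_{\max}(D_A^{-1}A))},\,\lambda_{\max}(D_{\hat C}^{-1}S)\Big\}.
\]
The next lemma follows the eigenvalue approach of \cite{N10,N16}. We need a two-sided form, with $S$ in place of $\hat C$. It does not use the Toeplitz structure.

\begin{Lemma}\label{lem:tg}
Let $S>0$ and $\omega>0$.
\begin{enumerate}
\item If $\omega\gamma_n<2$, then $\rho_n^2\le1-\omega(2-\omega\gamma_n)/(5\kappa_A+\kappa_S)$.
\item If $\kappa_S\ge6\kappa_A$, then $\rho_n\ge1-2\omega/\kappa_S$.
\end{enumerate}
\end{Lemma}
\begin{proof}
Let $V=\diag(V_A,V_S)$ and $G=V^H\hat{\mathcal A}^{-1}V$. Both $G$ and the coarse matrix have positive definite Hermitian parts, so they are invertible. The coarse grid correction equals $\hat{\mathcal A}^{-1}VG^{-1}V^H$, because the two projections have the same kernel and range. Moving $V^H$ to the front, we see that the iteration matrix has the same nonzero eigenvalues as $I-\omega G^{-1}$.

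Block inversion gives
\[
G=\begin{bmatrix}X&-Y^HZ\\Z^HY&Z^HZ\end{bmatrix},\qquad Y=S^{-1/2}\hat BA^{-1}V_A,\quad Z=S^{-1/2}V_S,
\]
where $X=V_A^HA^{-1}V_A-Y^HY=V_A^H(A+\hat B^H\hat C^{-1}\hat B)^{-1}V_A$. Since $B^H\hat C^{-1}B\le N^{-1}$,
\[
A+\hat B^H\hat C^{-1}\hat B\le A+(I-\alpha AD_A^{-1})N^{-1}(I-\alpha D_A^{-1}A)=N^{-1}.
\]
Thus $X\ge\gamma_n^{-1}I$. Moreover $Z^HZ\ge\gamma_n^{-1}I$, $\|Z\|^2=\kappa_S$, and $\|X\|,\|Y\|^2\le\kappa_A$.

Let $\xi$ be an eigenvalue of $G$ with unit eigenvector $(v_1,v_2)$. Then
\[
\gamma_n^{-1}\le\operatorname{Re}\xi=v_1^HXv_1+\|Zv_2\|^2\le\kappa_A+\kappa_S,\qquad
|\operatorname{Im}\xi|^2\le4\kappa_A\operatorname{Re}\xi .
\]
Inserting these bounds in $|1-\omega/\xi|^2=1-\omega(2\operatorname{Re}\xi-\omega)/|\xi|^2$ proves item 1.

A real $\xi\ge3\kappa_A$ is an eigenvalue of $G$ if the Hermitian matrix
\[
\Phi(\xi)=Z^H\big(I-Y(\xi I-X)^{-1}Y^H\big)Z-\xi I
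\]
is singular. The middle factor lies between $I/2$ and $I$. Hence $\lambda_{\max}\Phi(\kappa_S/2)\ge0\ge\lambda_{\max}\Phi(\kappa_S)$, and $G$ has an eigenvalue in $[\kappa_S/2,\kappa_S]$. This proves item 2.
\end{proof}

For Toeplitz blocks, $B^HB\le T_n(b^*b)\lesssim A$, so $S\lesssim I$. By bandedness, the diagonal entries of $D$ belong to a finite set independent of $n$, and they are positive for regular $n$. Thus $D\asymp I$ and $\sup_n\gamma_n<\infty$. From now on we fix any $\omega$ with
\[
0<\omega<2/\textstyle\sup_n\gamma_n .
\]
Define
\[
\Gamma_n=\max_{v\ne0}\frac{\dist(v,\V_n(p,w))^2}{\|v\|_S^2}
=\sup_{y\perp\V_n(p,w),\ \|y\|\le1}y^HS^{-1}y .
\]
Both expressions are the squared norm of the orthogonal projection onto $\V_n(p,w)^\perp$ composed with $S^{-1/2}$. Hence $\kappa_S\asymp\Gamma_n$. The same duality and Lemma \ref{lem:ap} give $\kappa_A\lesssim1$. Lemma \ref{lem:tg} now yields, uniformly in $w$,
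\begin{equation}\label{eq:rate}
1-\rho_n\asymp\frac1{1+\Gamma_n}.
\end{equation}

\section{TGM convergence for saddle point matrices with Toeplitz blocks}\label{sec:toep}

We first show that a nondegenerate block $C$ removes every boundary obstruction, however high the order of its zeros.

\begin{Theorem}\label{thm:stab}
Assume (H1)--(H3), with arbitrary $d,s,t$. If $c$ is positive definite outside a finite subset of $\T^d$, then the TGM is optimal for every $w\ge0$.
\end{Theorem}
\begin{proof}
On $\Omega_n$ we have $L(b^*)v=B^Hv$. Outside $\Omega_n$, the sequence $L(b^*)v$ depends only on the values of $v$ in a layer of bounded width. These are controlled by \eqref{eq:trace} with $f=c$. Therefore
\[
v^HT_n(c+bb^*)v=\|v\|_C^2+\|L(b^*)v\|^2\lesssim\|v\|_C^2+\|B^Hv\|^2\lesssim\|v\|_S^2 .
\]
Lemma \ref{lem:ap} with $f=c+bb^*$ gives $\Gamma_n\lesssim1$, and \eqref{eq:rate} applies.
\end{proof}

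For the rest of this section we work in the setting of \cite{BDFF}: $d=s=t=1$, and $a,b$ vanish at the same single point of $\T$. A unitary diagonal scaling moves this point to $z=1$. Theorem \ref{thm:stab} covers every $c\not\equiv0$, so let $c\equiv0$. Write $\check f(z)=f(-z)$ and $\nabla=L(1-z)$. There are integers $1\le q\le m$ with
\[
a\asymp|1-z|^{2q},\qquad |b|\asymp|1-z|^m\qquad\text{on }\T .
\]
By (H3), $(1-z)^m$ divides $\check p$. Also $\|u\|_A\asymp\|\nabla^qu\|$, and $q$ summations give $\lambda_{\min}(A)\gtrsim n^{-2q}$.

\begin{Definition}
The \emph{winding number} $\nu$ is the increment of a continuous argument of $b(e^{i\theta})$ over $0<\theta<2\pi$, divided by $2\pi$. We put
\[
k=\tfrac m2+\nu,\qquad l=\tfrac m2-\nu,\qquad \tau=\max\{k-1,\ l-1,\ m-q-\tfrac12\}.
\]
\end{Definition}

Each factor $1-z$ contributes $\frac12$ to a winding number. So $k,l$ are integers, and
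\begin{equation}\label{eq:wh}
b^*(z)=\beta z^{-k}(1-z)^mg_+(z)g_-(z),\qquad\beta\ne0 .
\end{equation}
Here $g_+$ is a polynomial in $z$ of degree $r_+$ with zeros in $|z|>1$, and $g_-$ is a polynomial in $1/z$ of degree $r_-$ with zeros in $|z|<1$. Both have constant term $1$.

\begin{Definition}
The \emph{left boundary modes} are the sequences of Taylor coefficients of
\[
\phi_j(z)=\frac{z}{(1-z)^{j+1}g_+(z)},\qquad l\le j<m .
\]
The mode $\phi_j$ is \emph{reproduced} if $\phi_j=L(p)u$ on $\{x>w\}$ for some coarse sequence $u$ supported on $\{x>0\}$. Right modes are defined by the reflection $x\mapsto n+1-x$, which preserves parity, replaces $z$ by $1/z$ in all symbols, and exchanges $k$ and $l$. Let $\sigma$ be the least index of a left or right mode that is not reproduced, with $\sigma=\infty$ if there is none.
\end{Definition}

The product $b^*\phi_j$ contains no power of $z$ above $l-j\le0$. Hence
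\begin{equation}\label{eq:null}
(L(b^*)\phi_j)(x)=0\qquad(x\ge1).
\end{equation}

\begin{Theorem}\label{thm:wind}
Assume (H1)--(H4), $d=s=t=1$ and $c\equiv0$, and let $a,b$ vanish on $\T$ exactly at $z=1$.
\begin{enumerate}
\item Let $|\nu|\le m/2$. Then all large $n$ are regular, and for each fixed $w\ge0$,
\[
1-\rho_n\asymp n^{-2\max\{\tau-\sigma,\,0\}} .
\]
In particular, the TGM is optimal if and only if $\sigma\ge\tau$. With $w=\lceil K\log n\rceil$ and $K$ large enough, it is always optimal.
\item Let $\nu>m/2$, and suppose that $\check p/g_++p/\check g_+$ is not a Laurent polynomial. Then there is $\eta>0$ such that $1-\rho_n\lesssim e^{-\eta n}$ for all regular $n$ and all $w\le\eta n$. The reflected statement holds for $\nu<-m/2$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Item 1 follows from \eqref{eq:rate} and Lemmas \ref{lem:str}--\ref{lem:low} in the appendix.

In item 2 we have $l\le-1$, so $\phi_{-1}=z/g_+$ is a boundary mode. It decays exponentially. By \eqref{eq:null}, its restriction $v$ to $\Omega_n$ satisfies
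\[
\|v\|_S=\|B^Hv\|_{A^{-1}}\lesssim n^q\delta^n\qquad\text{for some }\delta<1 .
\]
The odd part of $\check p\phi_{-1}$ is $\frac z2(\check p/g_++p/\check g_+)$, a rational function with a nonzero pole. Its coefficients are therefore not eventually zero. For large indices they satisfy a recurrence of some order $r\ge1$ whose first and last coefficients are nonzero. Running the recurrence backwards shows that, for some $K$, any $r$ consecutive large integers include an odd $x$ with $|(L(\check p)\phi_{-1})(x)|\ge K^{-x}$.

Choose such an $x=w+O(1)$ for which the stencil of $L(\check p)$ at $x$ lies in $\Omega_n$ outside the layer. By \eqref{eq:ann}, the functional $u\mapsto(L(\check p)u)(x)$ annihilates $\V_n(p,w)$. Thus $\Gamma_n^{1/2}\gtrsim K^{-w}n^{-q}\delta^{-n}$. For small $\eta$ the claim follows from \eqref{eq:rate}.
\end{proof}

Suppose that $m=q$, so that the Schur symbol $|b|^2/a$ is bounded away from zero. If $|\nu|\le\frac12$, then $\tau\le\min\{k,l\}\le\sigma$, and the TGM is optimal for every $p$ allowed in the theorem. For the prolongation used in \cite{BDFF}, the winding number alone decides.

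\begin{Corollary}\label{cor:lin}
Assume (H1)--(H3) and $d=s=t=1$, and let $a,b$ vanish on $\T$ exactly at $z=1$. Let $p=(1+z)^2/(2z)$ and $w=0$, and suppose that infinitely many $n$ are regular. Then the TGM is optimal if and only if $c\not\equiv0$ or $|\nu|\le\frac12$. If $c\equiv0$, then for some $\eta>0$
\[
1-\rho_n\asymp n^{-2}\quad\text{if }|\nu|=1,\qquad\qquad 1-\rho_n\lesssim e^{-\eta n}\quad\text{if }|\nu|\ge\tfrac32 .
\]
The last bound persists for all $w\le\eta n$.
\end{Corollary}
\begin{proof}
By Theorem \ref{thm:stab} and reflection, we may assume $c\equiv0$ and $\nu\ge0$. Since $\check p=-(1-z)^2/(2z)$, (H3) forces $m\le2$.

If $\nu=0$, then $m=2$ and $\tau\le\frac12<1\le\sigma$. If $\nu=\frac12$, then $m=1$ and $\tau=0\le\sigma$.

If $\nu=1$, then $m=k=2$, $l=0$ and $\tau=1$. If $\phi_0$ were reproduced, the identity $\phi_0=L(p)u$ would hold on all of $\Z$. By \eqref{eq:ann}, $\check p\phi_0=-(1-z)/(2g_+)$ would then be even. But it vanishes at $1$ and not at $-1$. Hence $\sigma=0$.

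If $\nu\ge\frac32$, then $\nu>m/2$. We have $g_+\ne1$, since otherwise $\phi_{-1}=z$ would give a null vector of $B^H$ for every $n$. If $g_+$ is even, then $\check p/g_++p/\check g_+=2/g_+$ has a nonzero pole. If not, some zero $\zeta$ of $g_+$ has greater multiplicity than $-\zeta$, and $\zeta$ is a pole because $\check p(\zeta)\neq0$. So item 2 of Theorem \ref{thm:wind} applies.
\end{proof}

\subsection{Examples: 1D elasticity and two variants}

We use linear interpolation for both unknowns and $w=0$. The elasticity problem of \cite{BDFF} has $\alpha=\frac12$ and
\[
a=2-z-z^{-1},\qquad b=1-z,\qquad c=\tfrac\varrho3(4+z+z^{-1}),
\]
so $\nu=\frac12$. Here $A=B^TB+e_ne_n^T$, which gives $(BA^{-1}B^T)^{-1}=I+\one\one^T$. Consequently, for all $\varrho\ge0$,
\[
\Gamma_n\le1+\dist(\one,\V_n(p,0))^2\le\tfrac32 .
\]
Further, $S\le(1+2\varrho)I$ and $D_{\hat C}\ge(\frac38+\frac43\varrho)I$, so $\gamma_n\le\frac83$. By Lemma \ref{lem:tg}, every fixed $0<\omega<\frac34$ gives a rate that is uniform in $n$ and $\varrho\in[0,1]$. This includes the value $55/96$ used in the Toeplitz experiment of \cite{BDFF}.

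The approximation property for $\hat C$, on which the circulant analysis rests, cannot give this result. For $\varrho=0$, the vector $v(x)=1-x/(n+1)$ has $\|v\|_{\hat C}^2\lesssim1/n$. Its distance from the coarse space is at least $1/\sqrt5$, because $2v(1)-v(2)=1$.

Next keep $a$, let $c\equiv0$, and compare
\[
b_1=(1-z)(2-z),\qquad b_2=(1-z)(1-2z).
\]
Every $n$ is regular for both symbols. Since $|b_1|=|b_2|$ on $\T$, they have the same circulant two-grid bounds in \cite{BDFF}. Their winding numbers are $\frac12$ and $\frac32$. The Toeplitz TGM is therefore optimal for $b_1$ and stalls exponentially for $b_2$.

Finally let $a=|1-z|^4$, $b=(1-z)^2$ and $c\equiv0$. Then $\nu=1$ and $1-\rho_n\asymp n^{-2}$. Yet the Schur complement is the identity on the whole line and on each half-line. Indeed $\|u\|_A=\|\nabla^2u\|$, and the closure of the sequences $\nabla^2u$, with $u$ finitely supported in a half-line, contains all $\ell^2$ sequences supported there. This loss of optimality thus comes from the interaction of the two ends.

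\section{Saddle point matrices with multilevel Toeplitz blocks}\label{sec:multi}

We return to general $d$. In view of Theorem \ref{thm:stab}, we consider $c\equiv0$.

\subsection{Convergence independent of the boundary equations}

Let the pressure be scalar, so that $b=(b_1,\dots,b_s)$. Let $\mathcal I$ be the ideal of Laurent polynomials generated by $b_1^*,\dots,b_s^*$. A \emph{closure of width $w_0$} is a matrix $B$ of full row rank whose columns agree with those of $T_n(b)$ at all velocity points outside the layer of width $w_0$. The quantities $S$, $\Gamma_n$, $\gamma_n$ and $\rho_n$ are then formed with this $B$.

The condition below makes the mirror symbols vanish at the complex common zeros of the $b_i^*$, as well as at those on the torus. Complex zeros play an analogous role in Smith's coercivity inequalities without boundary conditions \cite{Sm}.

\begin{Theorem}\label{thm:ideal}
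Assume (H1)--(H4), $t=1$ and $c\equiv0$.
\begin{enumerate}
\item Suppose that $p_\eps\in\mathcal I$ for all $\eps\ne\one$. For each $w_0$ there are $w$ and $K$ such that $\Gamma_n\le K$ for all $n$ and all closures of width $w_0$. With this $w$, the TGM is optimal for every family of such closures with $\sup\|B\|<\infty$ and $\omega\sup\gamma_n<2$, and in particular for $B=T_n(b)$.
\item Suppose that $p_\eps\notin\mathcal I$ for some $\eps\ne\one$. For every sufficiently large $w_0$, every $w$ and all large $n$, the supremum of $\rho_n$ over the closures of width $w_0$ is at least $1$, whatever the value of $\omega>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
In case 1, identity \eqref{eq:fact} becomes $I-L(p)Q=ML(b^*)$ with $M$ bounded and banded. Choose $w-w_0$ larger than the sum of all bandwidths involved. At points of $\Omega_n$ outside the layer of width $w$, the sequence $L(p)Qv$ uses only coarse values in $\Omega_n$. At the same points, $ML(b^*)v$ uses only entries of $L(b^*)v$ that are also entries of $B^Hv$. Hence
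\[
\dist(v,\V_n(p,w))^2\lesssim\|B^Hv\|^2\le\|A\|\,\|v\|_S^2 .
\]
Since $\kappa_S\le\|D_{\hat C}\|\Gamma_n$, Lemma \ref{lem:tg} proves item 1.

In case 2, take a linear functional $\ell$ on the Laurent polynomials with $\ell(\mathcal I)=0$ and $\ell(p_\eps)=1$. Choose $x_0$ near the centre of $\Omega_n$ with $\eps^{x_0}=-1$, and set $v(x)=\ell(z^{x_0-x})$. Then $(L(f)v)(x)=\ell(z^{x_0-x}f)$ for every scalar symbol $f$. So $L(b^*)v=0$ and $(L(p_\eps)v)(x_0)=1$. By \eqref{eq:ann}, for large $n$ the functional $u\mapsto(L(p_\eps)u)(x_0)$ is represented by a vector $y\perp\V_n(p,w)$. We now restrict $v$ to $\Omega_n$.

Let $w_0$ exceed the bandwidth of $b$. The prescribed columns of $B$ are then orthogonal to $v$. Those belonging to one nonzero component $b_i$ have distinct lexicographically leading positions. The other positions lie in the layer of width $2w_0$, and their number equals the number of points in the layer of width $w_0$. Fill the free columns with $\delta$ times the unit vectors at these positions, and with zeros. For $\delta>0$ this is a closure.

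As $\delta\to0$ we have $\|v\|_S\to0$, so $y^HS^{-1}y\ge|y^Hv|^2/\|v\|_S^2\to\infty$. On the support of $y$, the entries of $D_{\hat C}$ stay bounded away from zero. Hence $\kappa_S\to\infty$, and item 2 of Lemma \ref{lem:tg} applies.
\end{proof}

For the staggered divergence $b=(1-z_1,\dots,1-z_d)$, the ideal $\mathcal I$ consists of the Laurent polynomials vanishing at $\one$. Multilinear interpolation therefore satisfies the hypothesis of item 1.

\subsection{Undecidability for two-level block symbols}

One would like a criterion for the specific matrix $B=T_n(b)$, as in Corollary \ref{cor:lin}. For two-level block symbols no computable criterion exists. Stability of such finite sections is known to depend on the invertibility of quarter-plane Toeplitz operators \cite{BS}. We use the edges of the quarter-plane as the zero tests of a counter machine, an idea that appears for constrained random walks in \cite{Ga}.

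A deterministic two-counter machine has finitely many states and two counters with values in the nonnegative integers. An instruction either increments a counter, or branches according to whether a counter is zero and decrements it if it is not. It is undecidable whether such a machine halts when started with both counters at zero \cite{Mi}.

\begin{Theorem}\label{thm:undec}
Let $d=2$, $a=I$ and $c\equiv0$, and use bilinear interpolation for all components. From any two-counter machine one can compute a square matrix symbol $b$, with rational coefficients and a five-point stencil, having the following properties.
\begin{enumerate}
\item The symbol $b$ is invertible on $\T^2$, (H1)--(H4) hold, and every $n$ is regular. The TGM with circulant blocks is optimal for all sufficiently small $\omega$.
\item If the machine halts, the Toeplitz TGM is optimal for every $w\ge0$.
\item If it does not halt, then $1-\rho_n\lesssim2^{-n}$ for all $w\le n/2-3$.
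\end{enumerate}
Hence, for matrix symbols of unrestricted size, it is undecidable whether the Toeplitz TGM is optimal with $w=0$, and also whether it is optimal for some $w$.
\end{Theorem}
\begin{proof}
We may assume that the initial state $\mathsf i$ is never re-entered, that the halting state $\mathsf h$ has no outgoing transition, and that the machine empties both counters before halting. The point $x\in\Omega_n$ represents the counter values $(x_1-1,x_2-1)$.

Let $Z_i=T_n(z_i)$. Label each transition by $Z_i$ for an increment, by $Z_i^T$ for a decrement, and by $I-Z_iZ_i^T$ for a successful zero test. Add two states $\mathsf u,\mathsf d$ and the five transitions
\[
\mathsf i\xrightarrow{\ I\ }\mathsf u,\qquad
\mathsf u\xrightarrow{\ Z_1\ }\mathsf u,\qquad
\mathsf u\xrightarrow{I-Z_1^TZ_1}\mathsf d,\qquad
\mathsf d\xrightarrow{\ Z_1^T\ }\mathsf d,\qquad
\mathsf d\xrightarrow{I-Z_1Z_1^T}\mathsf h .
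\]
They create one additional run, of length $2n+1$, which goes to the far edge and returns.

Let $1/\lambda\ge10$ be twice the number of transitions. Put $U=\lambda\sum e_{\mathsf s'}e_{\mathsf s}^T\otimes G$, summed over the transitions $\mathsf s\to\mathsf s'$ with label $G$. Then $\|U\|\le\frac12$. Let $\delta_0$ be the unit vector at $(1,1)$, and define
\[
E=(I-Z_1Z_1^T)(I-Z_2Z_2^T)=\delta_0\delta_0^T,\qquad H=(I-\tfrac12Z_1)(I-\tfrac12Z_2),
\]
\[
F=\begin{bmatrix}I-U&0&-e_{\mathsf i}\otimes E\\0&H&-E\\ e_{\mathsf h}^T\otimes E&0&I-E\end{bmatrix}.
\]
The first two diagonal blocks have uniformly bounded inverses. Eliminating them leaves $I-E+\vartheta_nE$, where
\[
\vartheta_n=(e_{\mathsf h}\otimes\delta_0)^T(I-U)^{-1}(e_{\mathsf i}\otimes\delta_0).
\]
The Neumann series sums $\lambda^{\text{length}}$ over the runs from $\mathsf i$ to $\mathsf h$. Thus $\vartheta_n=\lambda^{2n+1}+\lambda^T$ if the machine halts after $T$ steps without leaving $\Omega_n$, and $\vartheta_n=\lambda^{2n+1}$ otherwise. In particular, $F$ is invertible for every $n$.

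The blocks of $F$ are noncommutative polynomials in the letters $Z_i,Z_i^T$. We remove products by Higman's linearization \cite{Hi},
\[
\begin{bmatrix}F_0&-X\\Y&I\end{bmatrix}=
\begin{bmatrix}I&-X\\0&I\end{bmatrix}
\begin{bmatrix}F_0+XY&0\\0&I\end{bmatrix}
\begin{bmatrix}I&0\\Y&I\end{bmatrix}.
\]
Each step replaces one monomial of degree at least two by two shorter ones. After finitely many steps we obtain $\tilde F=W_1\diag(F,I)W_2$, whose blocks are rational linear combinations of $I,Z_i,Z_i^T$. The factors $W_1$ and $W_2$ are block upper and lower unitriangular. They and their inverses are fixed polynomials in the letters, so they are uniformly bounded. Define $b$ by $T_n(b)^H=\tilde F$. The construction does not depend on $n$, and every $n$ is regular.

The factorization remains valid under the substitution $Z_i\mapsto z_i$, $Z_i^T\mapsto z_i^{-1}$ with $z\in\T^2$. This sends $E$ to $0$ and $F$ to the invertible matrix $\diag(I-U(z),H(z),1)$. So $b$ is invertible on $\T^2$, and the circulant Schur complements are uniformly positive definite. Item 1 follows from Lemma \ref{lem:tg}.

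If the machine halts, then $\inf_n\vartheta_n>0$. Hence $\|B^{-1}\|\lesssim1$ and $\Gamma_n\lesssim1$, which proves item 2.

If it does not halt, let $v=\big((I-U)^{-1}(e_{\mathsf i}\otimes\delta_0),\,H^{-1}\delta_0,\,\delta_0\big)$. Then $Fv=(0,0,\vartheta_n\delta_0)$. The vector $\tilde v=W_2^{-1}(v,0)$ has $v$ as its leading part, and
\[
\|\tilde v\|_S=\|B^H\tilde v\|\lesssim100^{-n}.
\]
One component of $\tilde v$ is $(H^{-1}\delta_0)(x)=2^{2-x_1-x_2}$. Take its second difference in the first direction, at a point with $x_1$ odd and with the stencil in $\Omega_n$ outside the layer. The result has modulus at least $4^{-n}$, while the same functional annihilates the coarse space. Thus $\Gamma_n^{1/2}\gtrsim25^n$, and \eqref{eq:rate} gives item 3.
\end{proof}

The proof also shows that the property $\sup_n\|T_n(b)^{-1}\|<\infty$ is undecidable for two-level block Toeplitz matrices with rational five-point stencils, even when all the sections are invertible.

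\section{Conclusions and future work}\label{sec:concl}

The circulant two-grid conditions remain sufficient for Toeplitz blocks when the symbol of $C$ is positive definite outside a finite set. When $C=0$ they do not. In one dimension the missing information is the winding number of $b$, together with the boundary modes that the prolongation reproduces. In several dimensions, under the hypotheses of Theorem \ref{thm:ideal}, an ideal membership condition governs convergence for all boundary closures. For a single closure and general block symbols, the question is undecidable.

Several cases remain open. Theorem \ref{thm:wind} does not classify the exceptional prolongations excluded in its second item, although Corollary \ref{cor:lin} shows that linear interpolation is never exceptional for a nonsingular system. Theorem \ref{thm:undec} leaves room for an effective criterion when the pressure is scalar. The positive results have yet to be extended to recursive cycles with Toeplitz blocks.

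\appendix
\section{Boundary estimates}

We assume the hypotheses of item 1 of Theorem \ref{thm:wind}. Thus $k,l\ge0$, $k+l=m$ and $0\le\tau<m$. The size $n$ is large, and $\delta<1$ is a suitable constant.

On $\Omega_n$, the operator $L(b^*)$ also reads the \emph{ghost points} $1-l-r_+,\dots,0$ and $n+1,\dots,n+k+r_-$. Let $\mathcal E_L$ and $\mathcal E_R$ be the kernels of $L(g_+)$ and $L(g_-)$ in the space of all sequences. An element $e_L\in\mathcal E_L$ is determined by its values at $1-r_+,\dots,0$, and it decays exponentially to the right. An element $e_R\in\mathcal E_R$ is determined by its values at $n+1,\dots,n+r_-$, and it decays exponentially to the left. We call these the \emph{inner} ghost points, and write $|e_L|$, $|e_R|$ for the maximum modulus there. Define
\[
\lambda_j(v)=\big(L((1-z)^jg_+)v\big)(0),\qquad
\mu_j(v)=\big(L((1-z^{-1})^jg_-)v\big)(n+1),\qquad0\le j<m .
\]
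The $\lambda_j$ vanish on $\mathcal E_L$, and the $\mu_j$ vanish on $\mathcal E_R$. The left ghost values correspond, by an invertible triangular map independent of $n$, to the inner ghost values together with $\lambda_0,\dots,\lambda_{l-1}$. The same holds on the right with $\mu_0,\dots,\mu_{k-1}$.

For a polynomial $\pi$ of degree less than $m$, let $\Pi(\xi)=\pi(n\xi)$, measured in any fixed norm. Taylor's formula gives
\begin{equation}\label{eq:scal}
n^j\lambda_j(\pi)=g_+(1)\Pi^{(j)}(0)+O(\|\Pi\|/n),\qquad
n^j\mu_j(\pi)=(-1)^jg_-(1)\Pi^{(j)}(1)+O(\|\Pi\|/n).
\end{equation}
Since two-point Hermite interpolation is uniquely solvable,
\begin{equation}\label{eq:herm}
\|\Pi\|\lesssim\sum_{j<l}n^j|\lambda_j(\pi)|+\sum_{j<k}n^j|\mu_j(\pi)| .
\end{equation}
For $0\le j<m$, let $\pi_j$ be the polynomial of degree $j$ with $(L(g_+)\pi_j)(x)=\binom{x+j-1}{j}$. Then $\lambda_i(\pi_j)=\delta_{ij}$. Let $e_j\in\mathcal E_L$ equal $-\pi_j$ at the inner left ghost points. For $l\le j<m$,
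\begin{equation}\label{eq:split}
\phi_j=\pi_j+e_j\qquad\text{on }\{x\ge1-r_+\},
\end{equation}
because both sides have the same initial values and the same image under $L(g_+)$ for $x\ge1$.

\begin{Lemma}\label{lem:str}
All large $n$ are regular. If $\|v\|_S\le1$, then $v=\psi+e_L+e_R$ on $\Omega_n$ and the ghost points, where $\psi$ is a sequence on $\Z$, $e_L\in\mathcal E_L$, $e_R\in\mathcal E_R$, and
\[
\|\nabla^m\psi\|\lesssim1,\qquad|e_L|+|e_R|\lesssim n^m,\qquad|\lambda_j(\psi)|+|\mu_j(\psi)|\lesssim1+n^{\tau-j}.
\]
Moreover, $|\lambda_j(\psi)|\lesssim1$ for $j<l$, and $|\mu_j(\psi)|\lesssim1$ for $j<k$.
\end{Lemma}
\begin{proof}
For $u$ supported in $\Omega_n$ we have $|u^HB^Hv|\le\|u\|_A\lesssim\|(\nabla^H)^qu\|$. By the Riesz representation theorem, $B^Hv=\nabla^qh$ on $\Omega_n$ for some $h\in\ell^2(\Z)$ with $\|h\|\lesssim1$. Set $h_1=L\big(z^k/(\beta g_+g_-)\big)h$, so that $\|h_1\|\lesssim1$.

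Let $\psi_0$ solve $\nabla^{m-q}\psi_0=h_1$ and vanish at $1-(m-q),\dots,0$; if $m=q$, this means $\psi_0=h_1$. By \eqref{eq:wh}, $L(b^*)\psi_0=B^Hv$ on $\Omega_n$. Repeated summation and the Cauchy--Schwarz inequality give
\[
|\lambda_j(\psi_0)|\lesssim1,\qquad|\mu_j(\psi_0)|\lesssim1+n^{m-q-j-1/2},
\]
and $|\psi_0|\lesssim n^m$ on $\Omega_n$ and the ghost points.

The difference $v-\psi_0$ solves the homogeneous recurrence on $\Omega_n$. On $\Omega_n$ and the ghost points it therefore equals $\pi+e_L+e_R$, with $\deg\pi<m$. Put $\psi=\psi_0+\pi$ and $\mathsf e=|e_L|+|e_R|$. Since $v$ vanishes at the inner ghost points, $\mathsf e\lesssim\|\Pi\|+n^m+\delta^n\mathsf e$. Since it vanishes at all ghost points,
\[
\lambda_j(\psi)=-\lambda_j(e_R)=O(\delta^n\mathsf e)\quad(j<l),\qquad
\mu_j(\psi)=-\mu_j(e_L)=O(\delta^n\mathsf e)\quad(j<k).
\]
Now \eqref{eq:herm} gives $\|\Pi\|\lesssim n^\tau+n^m\delta^n\mathsf e$. For large $n$ it follows that $\|\Pi\|\lesssim n^\tau$ and $\mathsf e\lesssim n^m$. Together with \eqref{eq:scal}, this proves the stated estimates. It also shows that $\{v:\|v\|_S\le1\}$ is bounded, so $S>0$.
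\end{proof}

\begin{Lemma}\label{lem:up}
For fixed $w$ we have $\Gamma_n^{1/2}\lesssim R:=1+n^{\tau-\sigma}$. For $w=\lceil K\log n\rceil$ with $K$ large, $\Gamma_n\lesssim1$.
\end{Lemma}
\begin{proof}
Decompose $v$ as in Lemma \ref{lem:str}. Since $(1-z)^m$ divides $\check p$, identity \eqref{eq:fact} gives
\begin{equation}\label{eq:int}
\|\psi-L(p)Q\psi\|\lesssim1,\qquad L(p)Q\pi_j=\pi_j .
\end{equation}
On $\Omega_n$ outside the layer, $e_L+e_R$ has norm $O(n^m\delta^w)$. For a logarithmic layer, the restriction of $Q\psi$ to $\Omega_n$ is therefore a suitable coarse vector. This proves the second claim.

Now fix $w$ and let $J=\{j:l\le j<\min(\sigma,m)\}$. For $j\in J$ let the coarse sequence $u_j$ reproduce $\phi_j$. By \eqref{eq:split} and \eqref{eq:int}, $L(p)(u_j-Q\pi_j)=e_j$ for $x>w$. Applying the banded operator $Q$ shows that $u_j-Q\pi_j$ decays exponentially to the right. Define
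\[
u_L=\sum_{j\in J}\lambda_j(\psi)(u_j-Q\pi_j),\qquad
\psi_L=\psi-\sum_{j\in J}\lambda_j(\psi)\pi_j,\qquad
e_L'=e_L-\sum_{j\in J}\lambda_j(\psi)e_j ,
\]
and define $u_R,\psi_R,e_R'$ in the same way at the right end.

By Lemma \ref{lem:str}, $\lambda_j(\psi_L)=O(R)$ for all $j<m$, and $\|\nabla^m\psi_L\|\lesssim1$. On any fixed, sufficiently large window around $0$, a sequence is determined by its $m$th differences and the values $\lambda_j$. Hence $\psi_L=O(R)$ on such windows. At the inner left ghost points, $e_L'=-\psi_L-e_R$. So $|e_L'|\lesssim R$, and likewise $|e_R'|\lesssim R$.

Put $u=Q\psi+u_L+u_R$. On $\Omega_n$ outside the layer,
\[
v-L(p)u=(\psi-L(p)Q\psi)+e_L'+e_R',
\]
which has norm $O(R)$. At points $x\le0$ within bounded distance of $\Omega_n$, the $u_j$ vanish, so $u=Q\psi_L+u_R=O(R)$. The same bound holds at the right end. Restricting $u$ to $\Omega_n$ therefore changes $L(p)u$ on $\Omega_n$ by a vector of norm $O(R)$. Thus $\dist(v,\V_n(p,w))\lesssim R$.
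\end{proof}

\begin{Lemma}\label{lem:low}
If $w$ is fixed and $\sigma<\tau$, then $\Gamma_n^{1/2}\gtrsim n^{\tau-\sigma}$.
\end{Lemma}
\begin{proof}
After a reflection we may assume that the left mode $\phi_\sigma$ is not reproduced. Then $\sigma\ge l$, so $\tau=m-q-\frac12$ or $\tau=k-1$.

The equations $(L(p)u)(x)=\phi_\sigma(x)$, $x>w$, have no coarse solution supported on $\{x>0\}$, and each contains finitely many unknowns. Some finite linear combination of them must read $0=1$. Otherwise their right sides would define a linear functional on the span of their left sides, and any linear extension would give a solution. We obtain a finitely supported functional $y$ on $\{x>w\}$ with $y(\phi_\sigma)=1$. It annihilates the reproduced left modes and, for large $n$, the space $\V_n(p,w)$. Hence $\Gamma_n^{1/2}\gtrsim|y(v)|/\|v\|_S$ for all $v\neq0$.

Suppose that $\tau=m-q-\frac12$. Take $v(x)=\chi(x/n)\phi_\sigma(x)$, where $\chi$ is smooth, equals $1$ on $(-\infty,\frac13]$ and vanishes on $[\frac23,\infty)$. Then $y(v)=1$. By \eqref{eq:null}, $B^Hv$ vanishes for $x\le n/4$. By \eqref{eq:wh} and \eqref{eq:split}, its other entries are $O(n^{\sigma-m})$. Therefore $\|v\|_S\lesssim n^qn^{\sigma-m+1/2}=n^{\sigma-\tau}$, as required.

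Suppose that $\tau=k-1$. By \eqref{eq:herm}, there is a unique polynomial $\pi$ of degree less than $m$ with $\lambda_j(\pi)=0$ for $j<l$ and $\mu_j(\pi)=\delta_{j,k-1}$ for $j<k$. By \eqref{eq:scal}, $n^{1-k}\Pi$ converges to a nonzero multiple of $\xi^l(1-\xi)^{k-1}$. The coefficients of $\xi^l,\dots,\xi^{m-1}$ in this limit are all nonzero, so
\[
|\lambda_j(\pi)|\asymp n^{k-1-j}\qquad(l\le j<m).
\]
Let $e_L\in\mathcal E_L$ and $e_R\in\mathcal E_R$ cancel $\pi$ at the inner left and right ghost points, respectively. Then $\pi+e_L$ vanishes at all left ghost points, and $\pi+e_R$ is bounded at all right ghost points. So the homogeneous solution $\pi+e_L+e_R$ is bounded at every ghost point.

Let $v$ be its restriction to $\Omega_n$. Then $B^Hv$ is bounded and supported in a layer of bounded width. By \eqref{eq:trace} with $f=a$, we get $\|v\|_S=\|B^Hv\|_{A^{-1}}\lesssim1$. On the other hand, $v=\sum_{j\ge l}\lambda_j(\pi)\phi_j+e_R$ on $\Omega_n$, so
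\[
y(v)=\lambda_\sigma(\pi)+O(n^{k-2-\sigma}).
\]
Hence $|y(v)|\asymp n^{\tau-\sigma}$, which completes the proof.
\end{proof}

\end{document}
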